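# The Receptive Field Needed to Cancel a Universal Adversarial Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

A universal adversarial perturbation (UAP) is a single vector added to every input. Choi and Farnia observed that a classifier with a free input bias can subtract any known UAP. Networks that share weights across positions have no such bias, and we study when they can cancel a UAP anyway. We consider images with $d$ pixels and networks of unlimited width and depth with a receptive field of $k$ pixels.

For translation-invariant data, a bounded per-pixel loss and perturbation values in a finite set $\mathcal A$, one fixed UAP is an approximate equilibrium strategy when $k\le(1-\gamma)\log_{|\mathcal A|}d$ for a fixed $\gamma>0$. For sub-Gaussian data and $k\gg\log d$, one convolutional module approximately removes any UAP.

When $(\log d)/k$ has a positive finite limit, and the network may place the output pixel anywhere in its window, we compute the limiting max-min value exactly in two models. For i.i.d. pixels and a bounded loss, it is the concave envelope of Bayes risk against mutual information. The same formula holds for transformers without positional encodings, with $k$ the patch size. For denoising finite-range stationary Gaussian images with positive spectrum, variance $\sigma^2$ and per-pixel budget $\epsilon$, the duality gap vanishes exactly up to $k\sim 2\log d/\log(1+\epsilon^2/\sigma^2)$, whatever the spectrum.

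## 1 Introduction

Neural networks can be misled by small changes to their inputs [2]. The change need not even depend on the input: one UAP can defeat a classifier [3] or a segmentation network [4] on most images. A UAP is most useful if it also works against networks for which it was not designed. Following the adversarial example game of [5], this is measured by a max-min value, in which the adversary announces the perturbation and the best network responds.

Choi and Farnia [1, Theorem 1] showed that this value is trivial for any class closed under $f\mapsto f(\cdot+b)$. The network subtracts the announced perturbation and recovers its clean loss. This is their reason for replacing UAPs with universal adversarial directions.

The subtraction uses a separate bias at each pixel. A network that shares its weights must first infer from the image which part of the UAP it is looking at. This raises a question:

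> How far does the cancellation theorem of [1] extend to networks that share weights across positions?

We treat the question as one of channel coding. The $d$ windows of the UAP form a codebook of block length $k$ and rate $R=(\log d)/k$, and the image acts as channel noise. At low rates the network can decode the window and subtract it. At high rates a well-chosen fixed UAP looks like fresh random noise to the network, so a pure strategy does the work of a mixed one. Our contributions are:

- Nearly pure equilibria below a logarithmic receptive field, for translation-invariant data, bounded losses and quantized perturbations (Theorem 1).
- An approximate cancellation theorem for $k\gg\log d$ and sub-Gaussian data (Proposition 1).
- The limiting max-min value at every positive rate for i.i.d. pixels and bounded losses, for both convolutional and patch-based networks (Theorem 2). This includes a binary classification example (Corollary 1).
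- The limiting value and the sharp equilibrium threshold for denoising finite-range stationary Gaussian images (Theorem 3).

### 1.1 Related Work

Equilibria of games with input-dependent attacks are studied in [5, 6]. The classifier-independent bounds of [7] use translations that depend on the class. Learned layers that remove UAPs appear in [8]. The works [9, 10] explain the vulnerability of fixed or random convolutional networks, which cannot respond to the attack. For one announced UAP against a best-responding network, the closest result we know is the cancellation theorem of [1]. Our classes do not satisfy its hypothesis.

Several ideas below come from other fields. Deterministic sequences can imitate mixed strategies against opponents with bounded recall [11]. Concave envelopes over an entropy constraint give the values of repeated games with limited randomness [12, 13], and our upper bound adapts that argument. Our lower bounds use soft covering [14, 15] in the form given by Hayashi [16], together with the device of revealing a small random fraction of the coordinates [19]. Phase transitions in the error of estimating a codeword are known for Gaussian channels [17, 18].

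What we add is the solution of the UAP game itself. Here the codewords are overlapping windows of one image, or patches that the network sees all at once and could match by elimination.

## 2 Preliminaries

Pixels form the torus $\Lambda=\mathbb Z_m^\nu$, with $\nu$ fixed and $d=m^\nu$. Logarithms are natural unless a base is shown. The data are an image $X\in\mathbb R^\Lambda$ and a label map $Y=(Y_t)_{t\in\Lambda}$. A predictor $f$ is a Borel map that gives each pixel an output in a convex subset of a Euclidean space. The loss $\ell\ge0$ is convex in the output, and
$$L(f,\delta)=\frac1d\sum_{t\in\Lambda}\mathbb E\,\ell\big(f(X+\delta)_t,Y_t\big).$$

This covers segmentation and denoising. It also covers image classification by average pooling of local class probabilities: take every $Y_t$ to be the image label and $\ell(\hat y,y)=1-\hat y_y$.

The adversary chooses from
$$\Delta=\{\delta\in\mathcal A^\Lambda:\|\delta\|_2^2\le\epsilon^2d\},\qquad 0\in\mathcal A\subseteq\mathbb R,\quad 0<\epsilon\le\infty .$$
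Both $\ell_2$ and $\ell_\infty$ budgets have this form. For a class $\mathcal F$, put
$$\underline v=\sup_{\delta\in\Delta}\inf_{f\in\mathcal F}L(f,\delta),\qquad \overline v=\inf_{\Pi}\sup_{\delta\in\Delta}\mathbb E_{f\sim\Pi}L(f,\delta),$$
where $\Pi$ ranges over finite mixtures in $\mathcal F$. The *duality gap* $\overline v-\underline v$ is the infimum of the two players' total regret when the adversary plays a pure strategy. Thus a small gap means an approximate Nash equilibrium with one fixed UAP.

Let $W=\{0,\dots,w-1\}^\nu$ and $k=w^\nu$. We study two classes.

- The **convolutional class** $\mathcal C_w$ consists of the predictors $f(x)_t=\phi(x_{t-o+W})$, for any Borel $\phi$ and any offset $o\in W$. It contains circularly padded, stride-one networks of any width and depth with this receptive field.
- If $w$ divides $m$, cut $\Lambda$ into $n=d/k$ patches that are translates of $W$. The **patch class** $\mathcal T_w$ consists of all predictors that commute with permutations of the patches. It contains vision transformers with global attention and no positional encodings.

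For translation-invariant data and $f\in\mathcal C_w$,
$$L(f,\delta)=\mathbb E\,\ell\big(\phi(X_W+D),Y_o\big),\qquad D=\delta_{T+W},\tag{1}$$
where $T$ is uniform on $\Lambda$ and independent of the data. A fixed UAP therefore acts as a random pattern $D$ with entropy at most $\log d$.

## 3 Universal Adversarial Example Games with Shared Weights

We begin with two results that do not need independent pixels. The first shows that small receptive fields remove the advantage of knowing the UAP.

**Theorem 1.** *Suppose the law of $(X,Y)$ is translation invariant, $\ell\le1$, $2\le|\mathcal A|<\infty$ and $\epsilon=\infty$. If $|\mathcal A|^k\le d^{1-\gamma}$ with $\gamma\in(0,1)$, then the game on $\mathcal C_w$ satisfies*
$$\overline v-\underline v\le C_{\nu,\gamma}\,m^{-\gamma/4}.$$

The theorem applies to any finite dataset augmented by its translations. In the other direction, the cancellation theorem survives approximately once $k\gg\log d$.

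**Proposition 1.** *Suppose that, for some $\bar x\in\mathbb R$ and all $u\in\mathbb R^\Lambda$,*
$$\mathbb E\exp\langle u,X-\bar x\mathbf 1\rangle\le\exp(\sigma^2\|u\|_2^2/2).$$
*Then for every $\delta\in\mathbb R^\Lambda$ there is a real-valued $h\in\mathcal C_w$ with*
$$\frac1d\,\mathbb E\|h(X+\delta)-X\|_2^2\le\frac{8\sigma^2(1+\log d)}{k}.$$

Consequently, take any classifier whose loss is $(\kappa/\sqrt d)$-Lipschitz in the image, and prepend $h$. Its loss under $\delta$ exceeds its clean loss by at most $\kappa\sigma\sqrt{8(1+\log d)/k}$.

All proofs are in the Appendix.

## 4 A Coding-based Formula for the Value of the Game

We now determine what happens between these regimes. Suppose the pairs $(X_t,Y_t)$ are i.i.d., with a law that does not depend on $d$. For a finitely supported law $p$ on $\mathcal A$, let $A\sim p$ be independent of the data, and define
$$r(p)=\inf_g\mathbb E\,\ell(g(X_0+A),Y_0),\qquad I(p)=I(A;X_0+A),\qquad c(p)=\mathbb EA^2 .$$
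These are the Bayes risk under the noise, the information that a pixel leaks about the noise, and the noise power. Let
$$V(R)=\sup\Big\{\sum_j\alpha_jr(p^j):\ \sum_j\alpha_jI(p^j)\le R,\ \ \sum_j\alpha_jc(p^j)\le\epsilon^2\Big\},$$
where the supremum is over finite lists of laws $p^j$ and probability weights $\alpha_j$.

The function $V$ is nondecreasing and concave, hence continuous on $(0,\infty)$. Only point masses have $I(p)=0$, so $V(0)$ is the clean Bayes risk.

**Theorem 2.** *Suppose the pixels are i.i.d. and $\ell\le1$. The following hold for both $\mathcal C_w$ and $\mathcal T_w$.*

1. *For every $d$ and $k$, we have $\underline v\le V\big((\log d)/k\big)$.*
2. *If $d\to\infty$ and $(\log d)/k\to R\in(0,\infty)$, then $\underline v\to V(R)$.*
3. *If in addition $\mathcal A$ is finite, then $\overline v\to V(\infty)$. The duality gap tends to zero if and only if $R\ge R^*$, where $R^*=\min\{R':V(R')=V(\infty)\}$. Moreover $R^*\le\log|\mathcal A|$, and $R^*>0$ whenever $V(\infty)>V(0)$.*

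Our lower bound holds for each fixed offset, including the centered one. A centered window of side $2w-1$ can implement all of $\mathcal C_w$. So if only centered windows are allowed, the value lies asymptotically between $V(R)$ and $V(2^\nu R)$.

The theorem also gives an example in the setting of [1], with one label per image. Let $X$ be uniform on $\{0,1\}^\Lambda$ and let $T$ be an independent uniform pixel. The input is $X+3e_T$ and the label is $X_T$. Thus the classifier must tell whether the one bright pixel has value 3 or 4.

**Corollary 1.** *In this problem, allow $\|\delta\|_\infty\le1/2$ and all classifiers that output a probability and are invariant under permutations of the patches. Use the expected 0–1 loss. The clean error is $0$, and $\overline v=1/4$. If $d\to\infty$ and $(\log d)/k$ has a limit in $(0,\infty)$, then*
$$\underline v=\min\Big\{\frac14,\ \frac{\log_2d}{2k}\Big\}+o(1).$$

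In this regime, one fixed UAP is asymptotically optimal against all such classifiers up to patch size $2\log_2d$. Beyond that size, its effect decays as $1/k$.

## 5 Nash Equilibria for Correlated Images

Real images have correlated pixels, so we next solve a correlated model. Let $S$ be an even, strictly positive trigonometric polynomial on $[-\pi,\pi]^\nu$. Integrals are over this cube with normalized Lebesgue measure.

Let $X$ be the centered stationary Gaussian field on $\Lambda$ with spectrum $S$, that is,
$$\operatorname{Cov}(X_s,X_t)=\sum_{j\equiv s-t\ (\mathrm{mod}\ m)}\hat S(j).$$
Write $\sigma^2=\int S$. The task is denoising: $Y=X$ with squared loss, $\mathcal A=\mathbb R$ and $\epsilon<\infty$. Define
$$V_S(R)=\sup_{N\ge0}\Big\{\int\frac{SN}{S+N}:\ \ \frac12\int\log\Big(1+\frac NS\Big)\le R,\ \ \int N\le\epsilon^2\Big\}.$$

**Theorem 3.** *If $d\to\infty$ and $(\log d)/k\to R\in(0,\infty)$, then the game on $\mathcal C_w$ satisfies*
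$$\underline v\to V_S(R),\qquad \overline v\to\frac{\sigma^2\epsilon^2}{\sigma^2+\epsilon^2}.$$
*The duality gap tends to zero if and only if $R\ge\frac12\log(1+\epsilon^2/\sigma^2)$.*

The threshold depends on the spectrum only through the variance. For $S\equiv1$ the value is
$$\underline v=\min\Big\{1-d^{-2/k},\ \frac{\epsilon^2}{1+\epsilon^2}\Big\}+o(1).$$

For general $S$, choose $\tau$ with $\frac12\int\log^+(S/\tau)=R$. Whenever $N=S(S/\tau-1)_+$ fits the budget, this $N$ is optimal and $V_S(R)=\int(S-\tau)_+$. This is the variance of the image minus its Shannon distortion-rate function. A larger receptive field thus pushes the optimal attack spectrum toward the frequencies where the image is strongest.

To indicate the scale, take the relative budget $\epsilon=0.1\sigma$ used in the experiments of [1], and $d=224^2$. The asymptotic threshold then evaluates to a window of about $47\times47$ pixels.

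## 6 Conclusion

In the models studied here, the cancellation theorem of [1] extends approximately to shared weights when the receptive field is much larger than $\log d$. It can fail completely at receptive fields of order $\log d$, where one fixed UAP attains the value of the mixed game. The transition is governed by the information that an image leaks about the perturbation.

We have not determined the exact threshold for centered windows. We also leave open the case of overlapping windows followed by pooling and an unrestricted head, and the corresponding question for universal adversarial directions.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Let $\mu_\delta$ be the law of $\delta_{T+W}$. By (1), $L(f,\delta)$ is the $\mu_\delta$-average of a $[0,1]$-valued function that depends only on $f$.

Since $\Delta$ is finite, the minimax theorem gives a random $\delta'$ with $\inf_f\mathbb EL(f,\delta')=\overline v$. Put $\mu=\mathbb E\mu_{\delta'}$. For every $\delta$,
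$$\inf_fL(f,\delta)\ge\overline v-\mathrm{TV}(\mu_\delta,\mu).$$

Take $b=\lceil m^{\gamma/2}\rceil$. Since $w\le\log_2d$, we may assume that $m$ is large enough for $w\le b\le m$. Place $M=\lfloor m/b\rfloor^\nu$ disjoint cubes of side $b$ in $\Lambda$. Fill each with an independent copy of the restriction of $\delta'$ to a uniformly translated cube of side $b$. Set the remaining pixels to zero, and call the result $\delta$.

Fix a window position inside a cube. The $M$ patterns at that position are i.i.d. with law $\mu$. By Cauchy–Schwarz, their empirical law has expected distance at most $\sqrt{|\mathcal A|^k/M}$ from $\mu$. The fraction of windows not contained in a cube is at most $\nu(w/b+b/m)$. By convexity of total variation,
$$\mathbb E\,\mathrm{TV}(\mu_\delta,\mu)\le\nu\Big(\frac wb+\frac bm\Big)+\sqrt{\frac{d^{1-\gamma}(2b)^\nu}{d}}=O_{\nu,\gamma}(m^{-\gamma/4}).$$
Some realization of $\delta$ satisfies this bound. ∎

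### A.2 Proof of Proposition 1

We use the standard analysis of least squares over a finite set. For $z\in\mathbb R^W$, let $\hat s(z)$ minimize $\|z-\bar x\mathbf 1-\delta_{s+W}\|_2$ over $s\in\Lambda$.

Apply this to the window $z=(X+\delta)_{t+W}$. Put $e=\delta_{\hat s+W}-\delta_{t+W}$ and $\xi=X_{t+W}-\bar x\mathbf 1$. Minimality gives $\|e\|_2^2\le2\langle\xi,e\rangle$. If $e\ne0$, its direction is one of at most $d$ fixed unit vectors. A union bound gives, for $x\ge0$,
$$\mathbb P\big[\|e\|_2^2>8\sigma^2(\log d+x)\big]\le e^{-x}.$$
Hence $\mathbb E\|e\|_2^2\le8\sigma^2(1+\log d)$.

For $o\in W$, define $h_o(x)_t=x_t-\delta_{\hat s(x_{t-o+W})+o}$. Its error at $t$ is, up to sign, coordinate $o$ of the vector $e$ for the window $t-o+W$. Averaging over $t$ and $o$ shows that some $h_o$ satisfies the bound. ∎

### A.3 Proof of Theorem 2

We need three lemmas. In the first and third, $\Omega$ is a set of pixels, $D\in\mathcal A^\Omega$ takes finitely many values and is independent of the data, and $Z=X_\Omega+D$.

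**Lemma 1.** *If $H(D)\le R|\Omega|$ and $\mathbb E\|D\|_2^2\le\epsilon^2|\Omega|$, then*
$$\frac1{|\Omega|}\sum_{t\in\Omega}\inf_g\mathbb E\,\ell(g(Z),Y_t)\le V(R).$$

*Proof.* Order $\Omega$, and let $p_t$ be the conditional law of $D_t$ given $Z_{<t}$. The pair $(X_t,Y_t)$ is independent of $(D,Z_{<t})$. So, given $Z_{<t}$, the triple $(D_t,Z_t,Y_t)$ has the law of $(A,X_0+A,Y_0)$ with $A\sim p_t$.

Using a near-optimal rule for $p_t$ shows that the risk at $t$ is at most $\mathbb Er(p_t)$. The rule can be chosen measurably. Indeed, the risks of a rule at the finitely many possible values of $A$ form a finite vector, so countably many rules suffice.

We also have $\mathbb Ec(p_t)=\mathbb ED_t^2$, and by the chain rule
$$\sum_t\mathbb EI(p_t)=\sum_tI(D_t;Z_t\mid Z_{<t})\le I(D;Z)\le H(D).\tag{2}$$
The mean of a bounded random vector in $\mathbb R^3$ lies in the convex hull of its range. So the average of $\mathbb E(r,I,c)(p_t)$ over $t$ is realized by a finite list that is feasible for $V(R)$. ∎

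**Lemma 2 (soft covering [16]).** *Let a channel map a random input $C$ to an output $U$ with law $Q$, and let $\imath(c,u)=\log\frac{dP_{U|C=c}}{dQ}(u)$. Draw independent copies $C^1,\dots,C^M$ of $C$. Let $P$ be the output law when the input is uniform on this list. For $0<\theta\le1$,*
$$\mathbb E\,\mathrm{KL}(P\|Q)\le\theta^{-1}M^{-\theta}\,\mathbb Ee^{\theta\imath(C,U)}.$$

*Proof.* By symmetry, the left side is $\mathbb E\log\big(\frac1M\sum_je^{\imath(C^j,U)}\big)$, with $U$ generated from $C^1$. Given $(C^1,U)$, each term with $j\ne1$ has mean one. Jensen's inequality gives the bound $\mathbb E\log(1+e^{\imath(C,U)}/M)$. Now use $\log(1+x)\le x^\theta/\theta$. ∎

For the next lemma, fix $\eta\in(0,1)$. Independently for each pixel, let $E_t=D_t$ with probability $\eta$, and let $E_t$ be a blank symbol otherwise. Call $U=(Z,E)$ the *enhanced observation*.

**Lemma 3.** *Let $P$ be the law of $U$. Let $Q$ be its law when $D$ is replaced by a sample of a finitely supported product law $\bigotimes_tp_t$. There are numbers $K_t\ge0$ with $\sum_tK_t\le\mathrm{KL}(P\|Q)/\eta$ such that, for every $t$ and $g$,*
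$$\mathbb E\,\ell(g(Z),Y_t)\ge r(p_t)-\sqrt{K_t}.$$

*Proof.* Use $P$ and $Q$ also for the two joint laws of all the variables. Set
$$K_t=\mathrm{KL}(P_{Z_t}\|Q_{Z_t})+\mathbb E_P\,\mathrm{KL}(P_{D_t|Z}\|Q_{D_t|Z_t}).$$
The chain rule gives
$$\mathrm{KL}(P\|Q)=\mathrm{KL}(P_Z\|Q_Z)+\eta\sum_t\mathbb E_P\,\mathrm{KL}(P_{D_t|Z,E_{<t}}\|Q_{D_t|Z_t}).$$
Since $Q_Z$ is a product, the first term is at least $\sum_t\mathrm{KL}(P_{Z_t}\|Q_{Z_t})$. By convexity, removing $E_{<t}$ can only decrease the other terms. This proves the bound on $\sum_tK_t$.

Now define a third law. Draw $(Z_t,D_t)$ from $Q$, and then draw the other coordinates of $Z$ from $P(\cdot\mid Z_t)$. Under this law, $g(Z)$ is a randomized function of $Z_t$, so its risk is at least $r(p_t)$. The divergence of $P_{Z,D_t}$ from this law is exactly $K_t$. Under both laws, $Y_t$ is generated from $X_t=Z_t-D_t$ by the same kernel. Pinsker's inequality completes the proof. ∎

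**Part 1.** For $\mathcal C_w$, apply Lemma 1 to the pattern $D$ in (1). It satisfies $H(D)\le\log d$ and $\mathbb E\|D\|_2^2\le\epsilon^2k$. Some offset does at least as well as the average.

For $\mathcal T_w$, let $\pi$ be a uniform permutation of the patches. Every $f\in\mathcal T_w$ satisfies
$$L(f,\delta)=\mathbb E_\pi L(f,\pi\delta).\tag{3}$$
Conversely, given any predictor $g$, the predictor $f(x)=\mathbb E_\pi\,\pi^{-1}g(\pi x)$ lies in $\mathcal T_w$. By convexity, $L(f,\delta)\le\mathbb E_\pi L(g,\pi\delta)$. Apply Lemma 1 with $\Omega=\Lambda$ and $D=\pi\delta$. Its entropy is at most $\log n!\le d(\log d)/k$.

**Part 2.** The upper bound follows from Part 1 and the continuity of $V$.

For the lower bound, fix $\zeta>0$ and take a nearly optimal list for $V(R)$. Move a little weight to the point mass at zero, and round the weights to rationals. This gives laws $p^0,\dots,p^{q-1}$, possibly repeated, with
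$$\bar r:=\frac1q\sum_jr(p^j)>V(R)-\zeta,\qquad\frac1q\sum_jI(p^j)<R,\qquad\frac1q\sum_jc(p^j)<\epsilon^2 .$$

Let $\imath_j$ be the information density of the enhanced one-pixel channel with input law $p^j$. It is integrable and bounded above, and its mean is at most $I(p^j)+\eta H(p^j)$. Also $\theta^{-1}\log\mathbb Ee^{\theta\imath_j}\to\mathbb E\imath_j$ as $\theta\downarrow0$. We can therefore fix $\eta$ and $\theta$ so that
$$\frac1q\sum_j\theta^{-1}\log\mathbb Ee^{\theta\imath_j}<R .$$

Consider a product law on $\mathcal A^W$ that uses each $p^j$ on $k/q+o(k)$ pixels. Draw $M$ independent patterns from it, where $\log M=kR+o(k)$. Lemma 2 shows that the enhanced observation of a uniformly chosen pattern satisfies
$$\mathbb E\,\mathrm{KL}(P\|Q)\to0.\tag{4}$$

*The convolutional class.* Take an integer $b\ge w$ with $b=w+O(1)$, and let $M=(\lfloor m/b\rfloor-1)^\nu$. For $\rho\in\{0,\dots,b-1\}^\nu$, let *group* $\rho$ consist of the windows
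$$\rho+bj+W,\qquad j\in\{0,\dots,\lfloor m/b\rfloor-2\}^\nu .$$
The $M$ windows in a group are disjoint and do not wrap around the torus. We have $\log M=kR+o(k)$ and $Mb^\nu/d\to1$. Let $D^\rho$ be the restriction of $\delta$ to a uniform window of group $\rho$. Since the loss is nonnegative, (1) gives
$$L(f,\delta)\ge\frac Md\sum_\rho\mathbb E\,\ell\big(\phi(X_W+D^\rho),Y_o\big).\tag{5}$$

Choose $b$ divisible by $q$. Draw the entries of $\delta$ independently, with $\delta_t\sim p^{\,t_1\bmod q}$, where $t_1\in\{0,\dots,m-1\}$ is the first coordinate of $t$. Each group is then an i.i.d. list to which (4) applies, uniformly in $\rho$. Denote its divergence by $K^\rho$.

By Lemma 3, for every $\phi$ and $o$, the term for $\rho$ in (5) is at least
$$r\big(p^{(\rho_1+o_1)\bmod q}\big)-\sqrt{K^\rho/\eta}.$$
Each law occurs equally often as $\rho$ varies. Hence
$$\inf_{f\in\mathcal C_w}L(f,\delta)\ge\frac{Mb^\nu}d\Big(\bar r-b^{-\nu}\sum_\rho\sqrt{K^\rho/\eta}\Big).$$
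The error term tends to zero in probability. By the law of large numbers, $\delta\in\Delta$ with probability tending to one. So $\liminf\underline v\ge\bar r$.

*The patch class.* Fill the $n$ patches independently from $\bigotimes_{t\in W}p^{\,t_1\bmod q}$. Let $K'$ be the divergence in (4) for this list, with $M=n$.

By (3), the predictor faces $D=\pi\delta$. Let $P$ be the law of the enhanced observation of the whole image, and let $Q$ be its law under fresh product noise. Let $P'$ be its law when the patterns are sampled from the list with replacement. Since $1/n!\le e^n/n^n$, we have $P\le e^nP'$.

The density $dP'/dQ$ is a product over patches, and each patch has the same marginal under $P$ and $P'$. Therefore
$$\mathrm{KL}(P\|Q)=\mathbb E_P\log\frac{dP}{dP'}+\mathbb E_P\log\frac{dP'}{dQ}\le n+nK'.$$
Lemma 3 with $\Omega=\Lambda$, followed by Cauchy–Schwarz, gives
$$\inf_{f\in\mathcal T_w}L(f,\delta)\ge\bar r-o(1)-\sqrt{\frac{1+K'}{\eta k}}.$$
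Again the error tends to zero in probability, and $\delta\in\Delta$ with probability tending to one. Letting $\zeta\to0$ proves Part 2 for both classes.

**Part 3.** Since $r$ is concave, $V(\infty)=\max\{r(p):c(p)\le\epsilon^2\}$.

Both classes contain the pixelwise rules. The loss of such a rule is linear in the empirical law of the entries of $\delta$, and that law satisfies $c\le\epsilon^2$. The minimax theorem on this polytope of laws gives $\overline v\le V(\infty)$.

Conversely, take $p$ with $c(p)<\epsilon^2$ and $r(p)$ close to $V(\infty)$. A perturbation with i.i.d. entries from $p$ causes expected loss at least $r(p)$ for every predictor. It lies in $\Delta$ with probability tending to one, and the loss is bounded. Thus $\overline v\to V(\infty)$.

The functions $r$, $I$ and $c$ are continuous on the simplex, so the achievable triples form a compact set. Hence the minimum defining $R^*$ is attained, and it is positive if $V(\infty)>V(0)$. Finally, $I\le\log|\mathcal A|$ gives $R^*\le\log|\mathcal A|$. ∎

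### A.4 Proof of Corollary 1

We first reduce to the per-pixel problem with $Y=X$, outputs in $[0,1]$ and loss $|\hat y-y|$.

An invariant classifier $F$ defines $f\in\mathcal T_w$ by $f(z)_t=F(z+3e_t)$. Conversely, given $f\in\mathcal T_w$, let $F(z)=f(z-3e_t)_t$ if $t$ is the unique pixel with $z_t>2$, and let $F(z)=1/2$ if there is no unique such pixel. Both maps preserve the loss for every $\|\delta\|_\infty\le1/2$.

Write $p_\pm=p(\pm\frac12)$. The only ambiguous observation is $\frac12$, so $r(p)=\frac12\min(p_+,p_-)$.

Given $|A|=\frac12$, the channel reveals the sign of $A$ with probability $\frac12$ and otherwise erases it. Binary entropy satisfies $h(x)\ge2\min(x,1-x)\log2$. Hence
$$I(p)\ge I\big(A;X_0+A\,\big|\,|A|\big)\ge\min(p_+,p_-)\log2=2r(p)\log2 .$$
Equality holds for the point mass at zero, and for the uniform law on $\pm\frac12$, which has the largest possible risk $\frac14$. So $V(R)=\min\{\frac14,R/(2\log2)\}$, and Theorem 2 gives the formula for $\underline v$.

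Thresholding at $\frac12$, with output $\frac12$ at a tie, has clean error zero and worst-case error $\frac14$. Independent uniform entries $\pm\frac12$ force error at least $\frac14$ for every predictor. Thus $\overline v=\frac14$. ∎

### A.5 Proof of Theorem 3

We use two classical facts.

- **Brown's identity and Stam's inequality.** Let $G\sim\mathcal N(0,s)$ be independent of a finitely valued $A$. Let $J$ be the Fisher information of $G+A$, and let $h$ be its differential entropy. The minimum mean squared error for estimating $G$ from $G+A$ is $s-s^2J$ [20], and $Je^{2h}\ge2\pi e$ [21]. So this error is at most $s\,(1-e^{-2I(A;G+A)})$.
- **Szegő's theorem** [22]. The eigenvalues of the Toeplitz matrix $T_w(S)=(\hat S(s-t))_{s,t\in W}$ lie in $[\min S,\max S]$. As $w\to\infty$, their empirical law converges to the law of $S$ at a uniform frequency.

For large $m$, the covariance of $X_W$ is $T_w(S)$.

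Substituting $u=N/(S+N)$ turns the definition of $V_S$ into a convex program:
$$V_S(R)=\sup_{0\le u<1}\Big\{\int Su:\ -\frac12\int\log(1-u)\le R,\ \ \int\frac{Su}{1-u}\le\epsilon^2\Big\}.\tag{6}$$
The point $u=0$ is strictly feasible. By Lagrange duality, there are $\lambda_1,\lambda_2\ge0$ such that $V_S(R)=\lambda_1R+\lambda_2\epsilon^2+\int\psi(S)$, where
$$\psi(s)=\sup_{0\le u<1}\Big\{su+\frac{\lambda_1}2\log(1-u)-\frac{\lambda_2su}{1-u}\Big\}.$$
This function is finite and convex on $(0,\infty)$, hence continuous.

**Upper bound on $\underline v$.** Fix $\delta\in\Delta$, and let $D$ be as in (1). Work in an orthonormal eigenbasis of $T_w(S)$. The image coordinates $X_i$ are then independent, with variances $s_i$. Put $Z_i=X_i+D_i$, and define
$$s_iu_i=\mathbb E\operatorname{Var}(X_i\mid Z_{\le i}),\qquad I_i=I(D_i;Z_i\mid Z_{<i}).$$

The first fact, applied conditionally on $Z_{<i}$, and Jensen's inequality give $-\frac12\log(1-u_i)\le I_i$. Comparison with the best linear estimator gives $s_iu_i/(1-u_i)\le\mathbb ED_i^2$. As in (2), $\sum_iI_i\le\log d$. Also $\sum_i\mathbb ED_i^2\le k\epsilon^2$. Therefore
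$$\frac1k\sum_is_iu_i\le\lambda_1\frac{\log d}k+\lambda_2\epsilon^2+\frac1k\sum_i\psi(s_i)\longrightarrow V_S(R).$$
Total squared error does not depend on the orthonormal basis. So some offset has loss at most the left side, and $\limsup\underline v\le V_S(R)$.

**Lower bound on $\underline v$.** Take a nearly optimal $u$ in (6). Symmetrize it and shrink it slightly, so that it is even, bounded away from one and strictly feasible. The three integrals defining $V_S$ are $L^1$-continuous in $N$. Taking Fejér means and adding a small constant, we obtain an even, positive trigonometric polynomial $N$ with
$$R':=\frac12\int\log(1+N/S)<R,\qquad\int N<\epsilon^2,$$
and with $v:=\int SN/(S+N)$ as close to $V_S(R)$ as desired.

Let $\delta$ be the restriction to $\{0,\dots,m-1\}^\nu$ of a centered stationary Gaussian field with spectrum $N$. Then $\delta\in\Delta$ with probability tending to one. Use the groups of (5) with $b=w+\deg N$. The patterns in each group are i.i.d. with law $\mathcal N(0,T_w(N))$.

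Fix an offset $o$. Apply Lemma 2 to the channel
$$C\longmapsto U=(X_W+C,\ C_o+\xi),$$
where $\xi\sim\mathcal N(0,1)$ is independent. By Szegő's theorem,
$$I(C;U)\le\frac12\log\frac{\det T_w(S+N)}{\det T_w(S)}+\frac12\log\Big(1+\int N\Big)=kR'+o(k).$$

Let $\varrho_1,\dots,\varrho_k\in[0,1)$ be the canonical correlations of $C$ and $U$. In canonical coordinates,
$$\imath(C,U)=I(C;U)+\sum_i\frac{\varrho_i}2\,(G_i^2-G_i'^2),$$
with independent standard Gaussians $G_i,G_i'$. Hence $\mathbb Ee^{\theta\imath}\le e^{\theta I(C;U)}(1-\theta^2)^{-k/2}$ for $0<\theta<1$.

For a small fixed $\theta$, Lemma 2 now makes the expected divergence exponentially small in $k$, uniformly over groups and offsets. Let $\alpha_\rho$ be the sum, over all $k$ offsets, of the total variation distances $\mathrm{TV}(P,Q)$ for group $\rho$. By Pinsker's inequality, $\mathbb E\alpha_\rho\to0$ uniformly in $\rho$.

Given $\phi$, put $Z=X_W+C$ and $\hat a=Z_o-\phi(Z)$. Then
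$$\mathbb E(\phi(Z)-X_o)^2=\mathbb E(\hat a-C_o-\xi)^2-1 .$$
Under $Q$, the conditional law of $C_o+\xi$ given $Z$ is Gaussian. Its variance is at least $1+v$, because $v$ is the Wiener error when the whole lattice is observed. A truncated squared error for a Gaussian variable is minimized at its mean. So, for every $B>0$, the term for $\rho$ in (5) is at least
$$\mathbb E\min\{(1+v)G^2,B\}-1-B\alpha_\rho,\qquad G\sim\mathcal N(0,1).$$
This holds for all $\phi$ and $o$ simultaneously. Choose a feasible $\delta$ for which the average of the $\alpha_\rho$ is $o(1)$. Letting $d\to\infty$ and then $B\to\infty$ gives $\liminf\underline v\ge v$.

**The min-max value.** Put $\beta=\epsilon^2/\sigma^2$. The rule $z\mapsto z/(1+\beta)$ has loss at most $\sigma^2\beta/(1+\beta)$ for every $\delta\in\Delta$.

Conversely, let $\delta=\sqrt{\beta'}X'$, where $\beta'<\beta$ and $X'$ is an independent copy of $X$. Given $X+\delta$, each $X_t$ is Gaussian with variance $v'=\sigma^2\beta'/(1+\beta')$. So every predictor has expected truncated loss at least $\mathbb E\min\{v'G^2,B\}$. The event $\delta\notin\Delta$ contributes at most $B\cdot o(1)$. Letting $d\to\infty$, $B\to\infty$ and $\beta'\uparrow\beta$ gives $\overline v\to\sigma^2\beta/(1+\beta)$.

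**The threshold.** Let $u^*=\beta/(1+\beta)$, so that $\overline v\to\sigma^2u^*$. If $R\ge\frac12\log(1+\beta)$, the constant function $u^*$ is feasible in (6), and the gap tends to zero.

For the converse, note that $u/(1-u)$ has second derivative at least 2. Expanding it around $u^*$ in the budget constraint shows that every feasible $u$ satisfies
$$\sigma^2u^*-\int Su\ge(1-u^*)^2\int S\,(u-u^*)^2 .$$
If $V_S(R)=\sigma^2u^*$, a maximizing sequence therefore has $\int u\to u^*$. Jensen's inequality in the rate constraint then gives
$$R\ge-\tfrac12\log(1-u^*)=\tfrac12\log(1+\beta).\qquad∎$$
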